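\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\ZZ{{\bf Z}}
\def\ones{{\rm ones}}

\begin{document}
\begin{center}
{\Large \bf The cost of negotiating salaries in a job market\\[1mm]
with general increasing valuations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ali and Ali proved that job markets with increasing valuations and
bounded integer salaries have pairwise stable outcomes. Their procedure is
pseudo-polynomial in the salary bound $N$, and they asked for a faster one.
We show that, in large markets with private valuations, a power of $N$ is
unavoidable. Let $N$ be large and let the number $n$ of participants be at
least a constant times $N^3$. Then every randomized protocol that finds a
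stable outcome must exchange $\Omega(nN^{1/10})$ bits in the worst case,
even if all quotas are one and each participant has at most three possible
partners. For $N$ of order $n^{1/3}$ this is $\Omega(n^{31/30})$. With the
same short lists, the marriage model needs $O(n)$ bits, and checking a
proposed outcome with salaries needs $O(n\log N)$ bits. The lower bound
also holds for value queries, and for approximate stability with continuous
salaries. Finally, with $n\ge2$ workers and $n$ firms, deciding whether the
stable job allocation is unique takes $\Omega(n^2N)$ bits for every
$N\ge1$, which is tight up to a factor of order $\log n$.
\end{abstract}
\begin{center}
\textbf{Keywords:} stable matching, increasing valuations, integer
salaries, communication complexity, lower bounds
\end{center}

\section{Introduction}
In a two-sided market, the members of two disjoint groups form
partnerships. An outcome is stable if no two members would both gain by
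leaving it for each other. The marriage model of Gale and Shapley \cite{GS}
has no money, while in the assignment game of Shapley and Shubik \cite{SS}
utility is freely transferable. Both can be solved almost as quickly as one
can inspect the set $E$ of possible partnerships. Deferred acceptance makes
at most $|E|$ proposals. An assignment game with polynomially bounded
integer data is a minimum cost flow problem, solvable in time
$|E|^{1+o(1)}$ \cite{CKL}.

Several models contain both ideas. Crawford and Knoer \cite{CK} adjust
discrete salaries step by step. Ali and Farooq \cite{AF} treat linear
valuations of indivisible money, and Ali and Javaid \cite{AJ} allow
arbitrary increasing valuations. Ali and Ali \cite{AA} give the firms
quotas. Their termination proof counts salary cuts and discarded pairs. For
salaries in $[0,N]$ it therefore bounds the number of iterations by
$O(|E|N)$. They ask for a polynomial time algorithm, and they also propose
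the study of continuous money. For continuous money, Alaei, Jain and
Malekian \cite{AJM} give a recursive algorithm and an example on which
ascending auctions do not terminate. Arunachaleswaran, Barman and Rathi
\cite{ABR} give an approximation scheme that is polynomial in
$1/\varepsilon$.

Less is known about limits that bind every method. For marriage markets
with complete lists, Ng and Hirschberg \cite{NH} proved a quadratic lower
bound on queries, and Segal \cite{Se} proved one on deterministic
communication. Gonczarowski, Nisan, Ostrovsky and Rosenbaum \cite{GNOR}
extended it to randomized protocols. These bounds are linear in $|E|$, and
they are of the same order as the cost of checking a solution. They leave
open the possibility that a scaling method handles salaries at the price of
a few logarithmic factors. Superpolynomial query bounds were recently
proved for Tarski fixed points \cite{CGL}, but they concern arbitrary
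monotone maps rather than those that arise from a market.

Here we rule out that possibility. Consider markets with $n$ participants,
unit quotas, and at most three possible partners for each participant, so
that $|E|=O(n)$. Theorem \ref{main} shows that finding any stable outcome
takes
\[
\Omega(nN^{1/10})\ \text{bits}\qquad\text{whenever } N\ge C
\text{ and } n\ge CN^3,
\]
where $C$ is an absolute constant. The bound allows randomization and
unlimited computation. It holds without ties, and for valuations that are
within an additive constant of affine functions. Thus the factor $N$ in
$O(|E|N)$ cannot be replaced by $N^{o(1)}$, and no method uses only
$|E|^{1+o(1)}$ valuation queries, even for polynomially bounded salaries.
To our knowledge, this is the first lower bound for finding a stable
outcome with salaries that exceeds $|E|$ by a polynomial factor. It does
not exclude an algorithm that is polynomial in $n$ and $\log N$.
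Theorem \ref{unique} does exclude such an algorithm, with oracle access to
the valuations, for deciding whether the stable job allocation is unique.

The main construction is a ring of small markets with a cut in a hidden
place. The position of the cut determines the salary range that matters in
each small market. While looking for the cut, a protocol wastes a constant
fraction of its effort on wrong ranges. Nesting the ring inside itself
multiplies this waste.

Some of the tools are borrowed. Amplifying a constant gap by composition is
standard in query complexity (see \cite{KRS}), and our hidden-defect
argument is close to the sabotage complexity of Ben-David and Kothari
\cite{BK}. We pass from queries to communication by the lifting theorem of
Chattopadhyay, Filmus, Koroth, Meir and Pitassi \cite{CFK}. Simulating
networks by stable matchings goes back to Mayr and Subramanian \cite{MS}.
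Theorem \ref{unique} embeds set disjointness, as in \cite{GNOR}, but does
so at every salary level.

Sections 2 and 3 fix the model, stability and the measure of cost.
Section 4 turns a network into a market, and Section 5 builds the hard
networks. The lemmas and theorems are proved in Section 6. Sections 7 and 8
contain open problems and remarks.

\section{The Mathematical Model}
Let $W$ be a set of workers and $F$ a set of firms. Each pair $(i,j)$ has
integer salary bounds $a_{ij}\le b_{ij}$. A \textit{contract} is a pair
together with an integer salary $z\in[a_{ij},b_{ij}]$. The worker values it
at $f_{ij}(z)$ and the firm at $f_{ji}(-z)$, where $f_{ij}$ and $f_{ji}$
are strictly increasing. The market is \textit{$N$-bounded} if
$0\le a_{ij}\le b_{ij}\le N$ for all pairs.

In \cite{AA} a firm $j$ may hire up to $\mu(j)$ workers. All our markets
have $\mu(j)=1$, so the lower bounds apply to the model of \cite{AA} and to
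that of \cite{AJ}.

A set $E\subseteq W\times F$ of \textit{admissible} pairs is publicly
known. For a pair outside $E$, both valuations are negative at every
feasible salary. Such a pair is never matched and never blocks, and we
ignore it. The market has \textit{no ties} if no participant gives the same
value to two of its admissible contracts.

\section{Outcome, Pairwise Stability and Communication}
An \textit{outcome} is a set of contracts in which each participant occurs
at most once. Its set $X$ of pairs is the \textit{job allocation}. Let
$q_i$ and $r_j$ be the values that worker $i$ and firm $j$ give to their
contracts, with value $0$ for an unmatched participant. The outcome is
\textit{pairwise stable}, or simply \textit{stable}, if
\begin{description}
\item[(ps1)] $q_i\ge0$ and $r_j\ge0$ for all $i$ and $j$;
\item[(ps2)] no contract \textit{blocks}, that is, no pair $(i,j)$ has a
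feasible salary $z$ with $f_{ij}(z)>q_i$ and $f_{ji}(-z)>r_j$.
\end{description}

We measure cost as in \cite{GNOR}. Alice knows all valuations of the
workers, and Bob knows all valuations of the firms. The set $E$ and the
salary bounds are known to both. A \textit{protocol} may use shared random
bits. On every input, at least one fixed player must end with a correct
answer with probability at least $2/3$. The cost is the worst-case number
of bits exchanged. Communication within one side is free, so a lower bound
also applies to auctions and decentralized negotiations.

For comparison, suppose that there are $n$ participants with at most three
admissible partners each, and that the market is $N$-bounded with $N\ge2$.
\begin{itemize}
\item If each pair has only one feasible salary, Alice can send all her
rankings in $O(n)$ bits.
\item If the valuations are linear with coefficients of $O(\log N)$ bits,
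she can send them in $O(n\log N)$ bits.
\item A proposed outcome can always be checked in $O(n\log N)$ bits. For
each admissible pair, Alice names the least salary that the worker would
strictly prefer to her present position.
\item A stable outcome can always be found in $O(nN)$ bits, because a
worker's ranking is a merge of at most three lists whose orders are known.
\end{itemize}

\section{The Firm-Worker Market of a Network}
A \textit{network} is a directed graph without loops or parallel arcs,
together with the following data. Each vertex $v$ has an integer
\textit{height} $L_v\ge1$. Each arc $(u,v)$ carries a nonempty list of
\textit{wires} $(\alpha_1,\beta_1),\dots,(\alpha_m,\beta_m)$ with
\[
1\le\alpha_1<\dots<\alpha_m\le L_u,\qquad
1\le\beta_1<\dots<\beta_m\le L_v .
\]
Each wire $(\alpha,\beta)$ has two bits: $\xi$, known to Alice, and $\eta$,
known to Bob. Everything else is public. The \textit{effective ends} of the
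wire are
\[
\alpha'=\alpha+1-\xi,\qquad \beta'=\beta-1+\eta .
\]

The \textit{state graph} has a state $(v,\lambda)$ for each vertex $v$ and
each \textit{level} $1\le\lambda\le L_v$. It has all the \textit{descents}
$(v,\lambda+1)\to(v,\lambda)$. For each wire on $(u,v)$ it has the arc
$(u,\alpha')\to(v,\beta')$, provided that both ends are states.

A network may have two \textit{terminals}. These are distinct vertices of
height one: a source $\sigma$ with no entering arc and a sink $\tau$ with
no leaving arc. The network is then \textit{passable} if the state graph
has a path from $(\sigma,1)$ to $(\tau,1)$.

Let $N$ be at least the largest height. The \textit{market of the network}
has a worker $i_v$ and a firm $j_v$ for each vertex $v$. If there are
terminals, it also has a worker $i_*$ and a firm $j_*$. The admissible
contracts are listed below. The last two rows are present only if there are
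terminals.
\begin{center}
\small
\begin{tabular}{lllll}
\hline
contract & pair & salary & worker's value & firm's value\\
\hline
home, level $0\le\lambda\le L_v$ & $(i_v,j_v)$ & $L_v-\lambda$ &
$-4\lambda$ & $4\lambda$\\
wire $s$ of $m$ on $(u,v)$ & $(i_u,j_v)$ & $m-s$ &
$-4\alpha_s-2+3\xi$ & $4\beta_s-6+3\eta$\\
entry & $(i_*,j_\sigma)$ & $0$ & $0$ & $1$\\
exit & $(i_\tau,j_*)$ & $0$ & $-3$ & $0$\\
\hline
\end{tabular}
\end{center}
We add $4N+3$ to every listed value, so that each of these contracts is
strictly better than being unmatched. This constant is omitted in
comparisons between contracts.

The feasible salaries of a pair are exactly those listed. When its salary
rises by one, the worker's value rises by at least one and the firm's value
falls by at least one. We extend the valuations beyond the bounds with
slope one. The result is an $N$-bounded market in which Alice knows the
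workers' valuations and Bob knows the firms'.

Give the entry contract the effective end $\beta'=1$ and the exit contract
the effective end $\alpha'=1$. Nobody is indifferent between a home
contract and a contract of another kind. For a contract of another kind,
the table shows that
\begin{align}
&i_u\text{ prefers it to home level }\lambda\iff\lambda\ge\alpha',
\label{cw}\\
&j_v\text{ prefers it to home level }\lambda\iff\lambda<\beta'.
\label{cf}
\end{align}

\section{Construction of the Hard Markets}
Write $[m]=\{1,\dots,m\}$. We first define a partial Boolean function and
then a network that computes it.

\subsection{Cuts and Routes}
A \textit{cell} is a triple $c=(g,h,k)\in\ZZ_{11}\times[90]\times[10]$.
There are $9900$ cells. A \textit{scenario} is a pair
$\omega=(g,o)\in\ZZ_{11}\times\{0,\dots,80\}$. There are $891$ scenarios.
The \textit{cut} and the \textit{route} of $\omega$ are
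\[
Z_\omega=\{(g,\,o+11-k,\,k)\mid k\in[10]\},\qquad
P_g=\{(g+k,\,h,\,k)\mid h\in[90],\ k\in[10]\}.
\]
The $891$ cuts are pairwise disjoint. The eleven routes have $900$ cells
each and partition the set of cells. The cut and the route of the same
scenario are disjoint.

Let $y_\omega$ be the string, indexed by cells, that is $0$ on $Z_\omega$
and $1$ elsewhere. Put $\Phi_1(y_\omega)=1$. Put $\Phi_1(y)=0$ if $y$ is
obtained from $y_{(g,o)}$ by changing one cell of $P_g$ to $0$. The
function $\Phi_1$ is undefined on all other strings.

Let $\Phi_0$ be the identity on one bit. For $d\ge1$, split a string $x$ of
$9900^d$ bits into equal blocks $x^c$, one for each cell, and set
\[
\Phi_d(x)=\Phi_1\bigl((\Phi_{d-1}(x^c))_c\bigr)
\]
whenever the right side is defined.

\subsection{The Networks}
Fix $\ell\ge1$. For each coordinate $e$ of $x$, Alice holds
$A^e\in\{0,1\}^\ell$ and Bob holds $B^e\in\{0,1\}^\ell$, and
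\begin{equation}\label{ip}
x_e=\sum_{s=1}^{\ell}A^e_sB^e_s \bmod 2 .
\end{equation}
We define a network $H_d$ with terminals. Only its bits depend on the
inputs.

\medskip\noindent\textbf{The base network.}
The network $H_0$ has a single pair of inputs $A,B$. For $\pi\in\{0,1\}$ it
has vertices $v_{s,\pi}$ for $0\le s\le\ell$, and $v'_{s,\pi},v''_{s,\pi}$
for $s\in[\ell]$. All heights are one, and each arc has one wire. The arcs
are
\[
\begin{array}{llll}
v_{s-1,\pi}\to v'_{s,\pi} & (\xi=A_s),\qquad &
v_{s-1,\pi}\to v''_{s,\pi} & (\xi=1-A_s),\\
v'_{s,\pi}\to v_{s,1-\pi} & (\eta=B_s), &
v'_{s,\pi}\to v''_{s,\pi} & (\eta=1-B_s),
\end{array}
\]
and $v''_{s,\pi}\to v_{s,\pi}$. Bits that are not shown equal $1$. The
source is $v_{0,0}$ and the sink is $v_{\ell,1}$.

\medskip\noindent\textbf{Stacks.}
Take ten copies of $H_{d-1}$, numbered $k\in[10]$, with possibly different
inputs. Their \textit{stack} has the same directed graph as one copy, with
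every height multiplied by ten. A wire $(\alpha,\beta)$ on $(u,v)$ in copy
$k$ becomes the wire
\[
\bigl((k-1)L_u+\alpha,\ (k-1)L_v+\beta\bigr)
\]
with the same bits, where $L_u,L_v$ are the old heights. The levels
$(k-1)L_v+1,\dots,kL_v$ of all vertices $v$ form \textit{storey} $k$. We
still call the two ends of the stack its source and sink, although they now
have height ten.

\medskip\noindent\textbf{The ring.}
For $g\in\ZZ_{11}$ and $h\in[90]$, let $S_{g,h}$ be the stack whose $k$th
copy has the inputs of block $(g,h,k)$. Join $S_{g,1},\dots,S_{g,90}$ in
series, identifying each sink with the next source. We call the result
\textit{segment} $g$. Let $u_{g,h-1}$ and $u_{g,h}$ denote the source and
sink of $S_{g,h}$.

Add vertices $\sigma_0,\dots,\sigma_{10}$ and $\tau_0,\dots,\tau_{10}$ of
height one. Add the following arcs, with all bits equal to $1$:
\begin{description}
\item[\rm(i)] $u_{g,90}\to u_{g+1,0}$ for $g\in\ZZ_{11}$, with wires
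$(k,k+1)$ for $k\in[9]$;
\item[\rm(ii)] $\sigma_g\to u_{g,0}$ with the wire $(1,1)$, and
$u_{g,90}\to\tau_g$ with the wire $(10,1)$, for every $g$;
\item[\rm(iii)] $\sigma_g\to\sigma_{g+1}$ and $\tau_g\to\tau_{g+1}$ for
$0\le g\le9$, each with the wire $(1,1)$.
\end{description}
This is $H_d$. Its source is $\sigma_0$ and its sink is $\tau_{10}$.

\section{The Main Results}
The first lemma says that every stable outcome reveals whether the network
is passable.

\begin{lemma}\label{market}
Suppose that the state graph of a network is acyclic, and take any stable
outcome of its market.
\begin{description}
\item[(i)] If there are no terminals, each $i_v$ is matched to $j_v$.
\item[(ii)] If there are terminals, $i_*$ is employed if and only if the
network is passable.
\end{description}
\end{lemma}

\begin{proof}
The home contract of level $L_v$ is the unique best contract of $j_v$, so
it would block if $i_v$ were unmatched. The home contract of level $0$ is
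the unique best contract of $i_v$, so it would block if $j_v$ were
unmatched. Hence all $i_v$ and $j_v$ are matched.

Call $v$ \textit{displaced} if $i_v$ and $j_v$ are not matched to each
other. For such a vertex, let $\beta'$ be the effective end of the contract
held by $j_v$, and let $\alpha'$ be that of the contract held by $i_v$.
Since $0\le\beta'\le L_v$, there is a home contract of level $\beta'$. By
\eqref{cf}, the firm $j_v$ strictly prefers it to its present contract. It
does not block, so \eqref{cw} gives $\beta'\ge\alpha'$. Therefore
\[
1\le\alpha'\le\beta'\le L_v .
\]
Thus $(v,\beta')$ and $(v,\alpha')$ are states, and descents lead from the
first to the second. Consequently, consecutive wires used in the outcome
join up to form a walk in the state graph.

Suppose that $i_*$ is employed. Then $\sigma$ is displaced. Follow the used
wires from $\sigma$. No vertex repeats, since each firm holds one contract,
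so we end with the exit contract. This gives a walk from $(\sigma,1)$ to
$(\tau,1)$.

Suppose instead that $i_*$ is unemployed or that there are no terminals.
Then every displaced vertex is entered by a used wire from another
displaced vertex. If any vertex were displaced, the used wires would
contain a cycle, and so would the state graph. Hence no vertex is
displaced, which proves (i).

To finish (ii), let $\lambda_v$ be the level of the home contract used at
$v$, and put $R=\{(v,\lambda)\mid1\le\lambda\le\lambda_v\}$. The entry
contract does not block, so $(\sigma,1)\in R$. The firm $j_*$ is vacant and
the exit contract does not block, so $(\tau,1)\notin R$. No descent leaves
$R$. By \eqref{cw} and \eqref{cf}, a wire whose arc left $R$ would block.
Hence the network is not passable.
\end{proof}

Next we show that $H_d$ satisfies the hypothesis of this lemma and computes
$\Phi_d$.

\begin{lemma}\label{net}
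The network $H_d$ has at most $(6\ell+2)990^d$ vertices. Its heights are at
most $10^d$, and its in-degrees and out-degrees are at most two. If the
string $x$ given by \eqref{ip} is in the domain of $\Phi_d$, then the state
graph is acyclic, and $H_d$ is passable if and only if $\Phi_d(x)=1$.
\end{lemma}

\begin{proof}
We use induction on $d$. The network $H_0$ has $6\ell+2$ vertices and its
directed graph is acyclic. A wire gives an arc of its state graph exactly
when both bits are $1$. The unique maximal path from the source passes
through $v_{s,\pi}$, where $\pi$ is the parity of
$A_1B_1+\dots+A_sB_s$. This proves the case $d=0$.

Let $d\ge1$. There are $990$ stacks. The identifications remove $979$
vertices and we add only $22$, which gives the vertex count. The bounds on
heights and degrees are immediate from the construction.

Put $y_c=\Phi_{d-1}(x^c)$, and consider the stack $S_{g,h}$. A wire from
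copy $k$ has its effective tail in storey $k$ or $k+1$, and its effective
head in storey $k$ or $k-1$, whenever these ends are states. Thus no arc
leads to a higher storey. Moreover, the arcs within storey $k$ form exactly
the state graph of copy $k$. By induction, the state graph of the stack is
acyclic and has the following property.
\begin{quote}
$(*)$ Every path in $S_{g,h}$ from $(u_{g,h-1},k)$ to $(u_{g,h},k')$ has
$k'\le k$. Such a path exists with $k'=k$ if and only if $y_{(g,h,k)}=1$.
\end{quote}

Since $y$ is in the domain of $\Phi_1$, there is a scenario
$\omega=(g,o)$ such that $y$ is $y_\omega$, possibly with one more zero in
$P_g$. We claim that no path crosses segment $g$ from $u_{g,0}$ to
$u_{g,90}$. Such a path is at level at most $10$ at $u_{g,o}$. Suppose that
it is at level at most $11-s$ at $u_{g,o+s-1}$, where $s\in[10]$. The cell
$(g,o+s,11-s)$ lies in $Z_\omega$. By $(*)$, the path is then at level at
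most $10-s$ at $u_{g,o+s}$. For $s=10$ this is impossible, which proves the
claim.

A cycle of the state graph cannot meet any $\sigma_{g'}$ or $\tau_{g'}$,
and it cannot lie in one stack. Stacks are entered only at their sources
and left only at their sinks. A cycle would therefore go round the whole
ring and cross segment $g$. Hence there is no cycle.

Finally, consider a path from the source of $H_d$ to its sink. It enters
the ring at level $1$, crosses some consecutive segments, and leaves at
level $10$. Measured at the vertices $u_{g',h}$, its level increases only
between segments, and only by one each time. So it crosses at least ten
segments. None of them is segment $g$. They must therefore be
$g+1,\dots,g+10$, and the path must stay in storey $k$ throughout segment
$g+k$. By $(*)$, such a path exists if and only if $y$ is $1$ on all of
$P_g$, that is, if and only if $\Phi_d(x)=1$.
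\end{proof}

We now bound the number of bits of $x$ that must be read. For a
deterministic decision tree $T$, let $\ones_T(x)$ be the number of its
queries on input $x$ that are answered $1$. We may assume that trees never
repeat a query. Write $x\oplus e$ for $x$ with coordinate $e$ flipped.

\begin{lemma}\label{defect}
For every $d\ge0$ there is a distribution $\nu_d$ on pairs $(x,e)$ with
$x_e=1$, $\Phi_d(x)=1$ and $\Phi_d(x\oplus e)=0$, such that every
deterministic decision tree $T$ satisfies
\begin{equation}\label{yield}
\Pr[\,T\text{ queries }e\text{ on input }x\,]\le
1267^{-d}\,{\rm E}[\ones_T(x)] .
\end{equation}
\end{lemma}

\begin{proof}
For $d=0$, take the single bit $x=1$.

For $d=1$, choose a uniform scenario $\omega=(g,o)$, let $x=y_\omega$, and
choose $e$ uniformly from $P_g$. A query on $y_\omega$ that is answered $1$
is a \textit{hit} if it lies in $P_g$, and a \textit{miss} otherwise. Let
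$I$ and $J$ be the total numbers of hits and misses over all $891$
scenarios.

Let $c_1,\dots,c_{t_0}$ be the queries that $T$ makes when every answer is
$1$, and put $t_1=\min\{t_0,810\}$. Call $\omega$ \textit{alive at time
$t$} if $Z_\omega$ contains none of $c_1,\dots,c_t$. In that case $T$ makes
these $t$ queries on $y_\omega$, and all are answered $1$. The cuts are
disjoint, so at least $891-t$ scenarios are alive at time $t$. The cell
$c_t$ lies on the route of exactly $81$ scenarios. It is therefore a miss
for at least $810-t$ scenarios, and
\[
J\ge\sum_{t=1}^{t_1}(810-t)\ge\frac{809}{2}\,t_1 .
\]

We next show that $I\le990\,t_1$. If $t_0\ge810$, then
$I\le891\cdot900=990\,t_1$. If $t_0<810$, at most $t_0$ scenarios are not
alive at time $t_0$, and each has at most $900$ hits. In the remaining
scenarios $T$ queries exactly $c_1,\dots,c_{t_0}$, which gives at most
$81t_0$ hits in total. So $I\le981\,t_0\le990\,t_1$.

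It follows that $J\ge\frac{809}{1980}I$. The probability in \eqref{yield}
equals $I/(891\cdot900)$, and the expectation equals $(I+J)/891$. Since
$900\,(1+\frac{809}{1980})>1267$, the case $d=1$ follows.

For $d\ge2$, draw $(y,c^*)$ from $\nu_1$. Independently, draw
$(w^c,e^c)$ from $\nu_{d-1}$ for every cell $c$. Set
\[
x^c=\begin{cases}w^c&\text{if }y_c=1,\\
w^c\oplus e^c&\text{if }y_c=0,\end{cases}
\qquad e=(c^*,e^{c^*}).
\]
Then $\Phi_{d-1}(x^c)=y_c$ for all $c$, so $x_e=1$, $\Phi_d(x)=1$ and
$\Phi_d(x\oplus e)=0$. Say that $T$ \textit{opens} $c$ if it queries the
coordinate $(c,e^c)$.

Fix all the pairs $(w^c,e^c)$. Coordinate $(c,e^c)$ of $x$ then equals
$y_c$, and all other coordinates are fixed. So $T$ acts as a decision tree
on $y$ that queries exactly the cells it opens. Applying the case $d=1$ and
averaging over the fixed pairs gives
\begin{equation}\label{outer}
\Pr[\,T\text{ queries }e\,]\le\frac1{1267}
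\sum_c\Pr[\,y_c=1\text{ and }T\text{ opens }c\,].
\end{equation}

Now fix instead a cell $c$, a string $y$ with $y_c=1$, and the pairs of all
other cells. Then $T$ acts as a decision tree on $w^c$, and this tree does
not depend on $e^c$. By induction, the conditional probability that it
opens $c$ is at most $1267^{-(d-1)}$ times the conditional expected number
of answers $1$ in block $c$. Averaging, and summing over $c$ in
\eqref{outer}, proves \eqref{yield}.
\end{proof}

\begin{lemma}\label{query}
A randomized decision tree that computes $\Phi_d$ with error at most $2/5$
on its domain has depth at least $1267^d/5$.
\end{lemma}

\begin{proof}
Draw $(x,e)$ from $\nu_d$, and run the tree on $x$ and on $x\oplus e$ with
the same random choices. Both outputs are correct, and hence different,
with probability at least $1/5$. They can differ only if the tree queries
$e$ on $x$. Now average \eqref{yield} over the random choices.
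\end{proof}

We use the following case of the lifting theorem of
\cite[Theorem 1.2]{CFK}. That theorem covers search problems, and hence
partial functions. It applies to the inner product \eqref{ip} because the
discrepancy of this function is at most $2^{-\ell/2}$.

\begin{theorem}[\cite{CFK}]\label{lift}
There are absolute constants $K$ and $\gamma>0$ with the following
property. Let $\Phi$ be a partial Boolean function of $M\ge2$ bits, and let
$\ell\ge K\log_2M$. Suppose that every randomized decision tree computing
$\Phi$ with error at most $2/5$ has depth at least $Q$. Then every protocol
that computes $\Phi(x)$ with error at most $1/3$, where $x$ is given by
\eqref{ip} and lies in the domain of $\Phi$, exchanges at least
$\gamma(Q-K)\ell$ bits.
\end{theorem}

We can now prove the main result.

\begin{theorem}\label{main}
There are absolute constants $C$ and $\kappa>0$ such that the following
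holds for all integers $N\ge C$ and $n\ge CN^3$. There is a family of
$N$-bounded markets with $n$ participants, unit quotas, and common
admissible pairs and salary bounds, such that
\begin{description}
\item[(i)] each participant has at most three admissible partners;
\item[(ii)] there are no ties, and on the feasible salaries of an
admissible pair each valuation is integer-valued and within $C$ of an
affine function;
\item[(iii)] every protocol that finds a stable outcome on this family
exchanges at least $\kappa\,nN^{1/10}$ bits.
\end{description}
In particular, for $N=\lfloor(n/C)^{1/3}\rfloor$ and large $n$, the cost is
$\Omega(n^{31/30})$.
\end{theorem}

\begin{proof}
Put
\[
d=\lfloor\log_{10}N\rfloor,\qquad
\ell=\Bigl\lfloor\frac{n}{18\cdot990^d}\Bigr\rfloor .
\]
Since $n\ge C\cdot1000^d$, we have
$\ell\ge\lfloor(C/18)(100/99)^d\rfloor$. If $C$ is large enough, this gives
$\ell\ge K\log_2(9900^d)$ and $\ell\ge n/(36\cdot990^d)$.

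Take the markets of $H_d$ for all inputs such that $x$ is in the domain of
$\Phi_d$. By Lemma \ref{net} they are $N$-bounded and satisfy (i). They
have at most $2(6\ell+2)990^d+2\le n$ participants. Add participants
without admissible partners to reach exactly $n$.

When an arc is first created, its ends have height at most ten. Later
stacking only repeats its list of wires periodically. So $\alpha_s$ and
$\beta_s$ are within ten of affine functions of $s$. Each valuation is
therefore within an absolute constant of an affine function.

To remove ties, multiply each participant's values by three, and add $0$,
$1$ or $2$ according to the partner. Strict preferences are preserved, so
an outcome that is stable after this change was stable before it. This
gives (ii), and Lemma \ref{market} still applies.

By Lemmas \ref{market} and \ref{net}, in every stable outcome $i_*$ is
employed if and only if $\Phi_d(x)=1$. A protocol for finding a stable
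outcome therefore computes $\Phi_d(x)$ with at most one more bit. By Lemma
\ref{query} and Theorem \ref{lift}, its cost is at least
\[
\gamma\Bigl(\frac{1267^d}{5}-K\Bigr)\ell-1
=\Omega\Bigl(n\Bigl(\frac{1267}{990}\Bigr)^{d}\Bigr),
\]
provided that $C$, and with it $d$, is large enough. Finally,
$1267/990>1.27>10^{1/10}$ and $10^d>N/10$. This proves (iii).
\end{proof}

The procedure of \cite{AA} evaluates valuations and inverts them.
Accordingly, a \textit{value query} asks for one participant's value of one
contract. A \textit{threshold query} asks at which feasible salaries a
given partner is worth at least a given amount to a participant.

When salaries may be any real numbers within their bounds, call an outcome
\textit{$\delta$-stable} if it satisfies (ps1) and no feasible salary lets
both members of a pair gain more than $\delta$.

\begin{corollary}\label{cor}
Let $N\ge C$ and $n\ge CN^3$. Consider $N$-bounded markets with $n$
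participants, unit quotas, and at most three admissible partners each.
\begin{description}
\item[(i)] A randomized algorithm that finds a stable outcome with
probability at least $2/3$ needs $\Omega(nN^{1/10})$ value and threshold
queries in the worst case.
\item[(ii)] With real salaries, a protocol that finds a $\frac12$-stable
outcome needs $\Omega(nN^{1/10})$ bits. This holds even for continuous
piecewise linear valuations whose slopes lie between $\frac12$ and an
absolute constant.
\end{description}
\end{corollary}

\begin{proof}
(i) In the markets of Theorem \ref{main}, each value is either public or
one of two public numbers, selected by a bit $\xi$ or $\eta$. For a fixed
participant and partner, the intervals spanned by these numbers at
different salaries are disjoint. So the answer to either kind of query
depends on at most one private bit. Alice and Bob can therefore simulate
the algorithm with one bit per query.

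(ii) Take the same markets, and fix an admissible pair. Write $\varphi(z)$
and $\psi(z)$ for the worker's and the firm's values at salary $z$. For
consecutive feasible integers $z$ and $z+1$, put
\[
\varphi(z+\tfrac12)=\varphi(z)+\tfrac14,\qquad
\psi(z+\tfrac12)=\psi(z+1)+\tfrac14,
\]
and interpolate linearly. Each side can do this privately. The original
increments lie between one and an absolute constant in absolute value, so
the slopes are as stated.

Rounding a salary to a nearest integer costs each party at most $\frac14$.
Round all salaries of a $\frac12$-stable outcome in this way. Condition
(ps1) still holds, since all admissible contracts have positive values. If
an integer contract blocked the rounded outcome, both parties would gain at
least one, because the values are integers. Both would then gain at least
$\frac34$ over the outcome before rounding, a contradiction. So the rounded
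outcome is stable, and Theorem \ref{main} applies.
\end{proof}

If we also want to know whether the job allocation found is the only stable
one, the whole factor $N$ is necessary, even in the smallest markets.

\begin{theorem}\label{unique}
Let $n\ge2$ and $N\ge1$. Consider $N$-bounded markets with $n$ workers,
$n$ firms and unit quotas. Deciding whether all stable outcomes have the
same job allocation takes $\Omega(n^2N)$ bits, even without ties. It can be
done with $O(n^2N\log n)$ bits.
\end{theorem}

\begin{proof}
For the upper bound, Alice sends each worker's ranking of her contracts and
of unemployment, including ties. The order among contracts with one firm is
known, so $O(\log n)$ bits per contract suffice.

For the lower bound, take sets $U$ and $V$ of $\lfloor n/2\rfloor$ and
$\lceil n/2\rceil$ vertices, all of height $N$, with no terminals. Join each
$u\in U$ and $v\in V$ by arcs in both directions, each with the wires
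$(k,k)$ for $k\in[N]$. Wires from $V$ to $U$ have both bits equal to $1$.
The bits of the $|U||V|N$ wires from $U$ to $V$ are the players' inputs.
Call one of these wires \textit{open} if both its bits are $1$. Deciding
whether there is an open wire, given that there is at most one, is the
unique disjointness problem. It takes $\Omega(|U||V|N)$ bits \cite{KS,Ra}.

Giving every worker her home contract of level $0$ is always stable, since
each worker then has her best contract. If no wire is open, every arc of
the state graph from $U$ to $V$ lowers the level, and no arc raises it. The
state graph is then acyclic. By Lemma \ref{market}(i), the stable job
allocation is unique.

Now suppose that the only open wire is $(k,k)$ on $(u,v)$. Use this wire
and the wire $(k,k)$ on $(v,u)$. Use home level $k$ at the other vertices
of $U$, and home level $k-1$ at the other vertices of $V$. We check that no
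unused contract is even weakly preferred by both of its parties.
\begin{itemize}
\item Consider a wire $(k',k')$ from $U$ to $V$. Its worker now has value
at least $-4k$, so she weakly prefers it only if $k'<k$, or if $k'=k$ and
$\xi=1$. Its firm now has value at least $4k-4$, so it weakly prefers the
wire only if $k'>k$, or if $k'=k$ and $\eta=1$. Only the open wire meets
both conditions.
\item Consider a wire $(k',k')$ from $V$ to $U$. Its worker weakly prefers
it only if $k'<k$, or if $k'=k$ and she is $i_v$. Its firm weakly prefers
it only if $k'>k$, or if $k'=k$ and the firm is $j_u$. Only the used wire
meets both conditions.
\item At $u$ and at $v$, the worker wants a home level below $k$ and the
firm wants one of at least $k$. At any other vertex, a change of home level
hurts one of the two parties.
\end{itemize}
So there is a second stable job allocation. The whole argument remains
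valid if ties are broken by a public order of the partners.
\end{proof}

\section{Open Problem}
\begin{itemize}
\item For large markets with lists of length three, the cost per
participant of finding a stable outcome lies between $N^{1/10}$ and $N$, up
to constant factors. We have not optimized the exponent $1/10$ and do not
know the true one.
\item Our hard markets for Theorem \ref{main} are sparse. With $n$ workers,
$n$ firms and all pairs admissible, does finding one stable outcome take
$n^{2+\Omega(1)}$ bits for some polynomially bounded $N$?
\end{itemize}

\section{Concluding Remarks}
We have bounded how far the procedure of Ali and Ali \cite{AA} can be
improved when the valuations must be learned from the participants.
\begin{enumerate}
\item Theorem \ref{main} concerns any stable outcome, and its proof uses
only whether one named worker is employed. The difficulty therefore comes
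neither from worker-optimality nor from quotas.
\item In the markets of Theorem \ref{main}, a participant has at most three
possible partners. Checking an outcome takes $O(\log N)$ bits per
participant, while finding one takes $\Omega(N^{1/10})$.
\item Divide all salaries and values in Corollary \ref{cor}(ii) by $N$.
This shows that, with real salaries in $[0,1]$ and slopes between two
positive constants, finding an $\varepsilon$-stable outcome takes
$\Omega(n\varepsilon^{-1/10})$ bits, for small $\varepsilon$ and $n$ at
least a constant times $\varepsilon^{-3}$. The continuous model proposed in
\cite{AA} thus meets the same obstacle.
\item By Theorem \ref{unique}, listing the stable job allocations of a
market with two workers and two firms already takes $\Omega(N)$ bits. This
is exponential in the number of digits of a salary.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AJM} S. Alaei, K. Jain and A. Malekian: Competitive equilibria in
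two sided matching markets with non-transferable utilities.
arXiv:1006.4696.
\bibitem{AA} Y. Ali and B. Ali: Stability in a many-to-one job market with
general increasing functions. arXiv:1703.01391.
\bibitem{AF} Y. Ali and R. Farooq: Pairwise stability in a two-sided
matching market with indivisible goods and money. J Oper Res Soc Jpn
(2011); 54: 1--11.
\bibitem{AJ} Y. Ali and A. Javaid: Pairwise stability in two sided market
with strictly increasing valuation functions. arXiv:1603.05064.
\bibitem{ABR} E. R. Arunachaleswaran, S. Barman and N. Rathi: Fully
polynomial-time approximation schemes for fair rent division.
arXiv:1807.04163.
\bibitem{BK} S. Ben-David and R. Kothari: Randomized query complexity of
sabotaged and composed functions. Theory Comput (2018); 14.
\bibitem{CFK} A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir and
T. Pitassi: Query-to-communication lifting using low-discrepancy gadgets.
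SIAM J Comput (2021); 50: 171--210. arXiv:1904.13056.
\bibitem{CKL} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and
S. Sachdeva: Maximum flow and minimum-cost flow in almost-linear time.
Proc FOCS (2022).
\bibitem{CGL} X. Chen, R. Gao, Y. Li, A. Rubinstein and M. Yannakakis:
Tarski fixed points in quasi-FPT queries. arXiv:2610.07055.
\bibitem{CK} V. P. Crawford and E. M. Knoer: Job matching with
heterogeneous firms and workers. Econometrica (1981); 49: 437--450.
\bibitem{GS} D. Gale and L. S. Shapley: College admissions and the
stability of marriage. Amer Math Monthly (1962); 69: 9--15.
\bibitem{GNOR} Y. A. Gonczarowski, N. Nisan, R. Ostrovsky and W. Rosenbaum:
A stable marriage requires communication. Games Econ Behav (2019); 118:
626--647. arXiv:1405.7709.
\bibitem{KS} B. Kalyanasundaram and G. Schnitger: The probabilistic
communication complexity of set intersection. SIAM J Discrete Math (1992);
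5: 545--557.
\bibitem{KRS} R. Kothari, D. Racicot-Desloges and M. Santha: Separating
decision tree complexity from subcube partition complexity. Proc
APPROX/RANDOM (2015).
\bibitem{MS} E. W. Mayr and A. Subramanian: The complexity of circuit value
and network stability. J Comput Syst Sci (1992); 44: 302--323.
\bibitem{NH} C. Ng and D. S. Hirschberg: Lower bounds for the stable
marriage problem and its variants. SIAM J Comput (1990); 19: 71--77.
\bibitem{Ra} A. A. Razborov: On the distributional complexity of
disjointness. Theor Comput Sci (1992); 106: 385--390.
\bibitem{Se} I. Segal: The communication requirements of social choice
rules and supporting budget sets. J Econ Theory (2007); 136: 341--378.
\bibitem{SS} L. S. Shapley and M. Shubik: The assignment game I: The core.
Internat J Game Theory (1972); 1: 111--130.
\end{thebibliography}
\end{document}
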